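# Adaptive Locally Private Estimation in Sup Norm with Few Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sup-norm estimation of a Hölder density on $[0,1]^d$ from $n$ users under $\epsilon$-local differential privacy, when the smoothness $s$ is unknown. Without privacy, adaptation to $s$ is free in this loss. With local privacy, existing adaptive estimators lose logarithmic factors. We determine the adaptive minimax rate for every number $r$ of rounds of interaction. With $N=n\epsilon^2$, it is
$$\left(\frac{\ln N\cdot\ln^{(r)}N}{N}\right)^{\frac{s}{2s+2d}},$$
where $\ln^{(r)}$ is the $r$-fold iterated logarithm, truncated below at one. Hence no fixed number of rounds makes adaptation free, while $\log^*N$ rounds do, and this count is optimal up to an additive constant. Our protocol queries each user once, and our lower bound allows users to be queried repeatedly. We also extend the result to regression, and show that no amount of interaction makes adaptation to anisotropic smoothness free.

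## 1 Introduction

This paper concerns nonparametric estimation under local differential privacy (LDP). Each of $n$ users holds an independent sample from a density $f$ on $[0,1]^d$ and sends privatized messages to an analyst. The analyst outputs an estimate $\hat f$ and wants it to be accurate everywhere, that is, to make
$$\mathbb E\,\|\hat f-f\|_\infty$$
small. Let $N=n\epsilon^2$. If $f$ has known Hölder smoothness $s$, the best possible error is of order $(\ln N/N)^{s/(2s+2d)}$. Attaining it requires a resolution tuned to $s$, which is rarely known.

Without privacy, this difficulty is only apparent. One tries all resolutions on the same data and attains the sup-norm minimax rate for all $s$ at once (Lepski, 1991; Giné and Nickl, 2016). Under LDP the resolutions compete for one privacy budget, and adaptive estimators lose logarithmic factors (Butucea et al., 2020; Kroll, 2021). Recently, Cai et al. (2025) identified the exact loss of one-shot protocols for the $L_2$ and pointwise risks: $N$ is replaced by $N/\ln N$. They also discuss extensions of their lower bounds to sequential protocols. Their results do not decide the sup-norm case, where that logarithm is present even when $s$ is known.

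Interaction is a natural remedy, since early answers can tell the analyst which resolutions matter. It is known to help in private testing (Berrett and Butucea, 2020), quadratic functional estimation (Butucea et al., 2023) and sparse mean estimation (Acharya et al., 2022). Pointer chasing even separates $r$ rounds from $r+1$ (Joseph et al., 2020). This leads to the following question: can a locally private protocol adapt in sup norm at no cost, and how many rounds does it need? To our knowledge, the sharp adaptive rate was not known for any number of rounds.

We answer the question for all numbers of rounds. Put $\ell_0=N$ and $\ell_r=\max\{1,\ln\ell_{r-1}\}$. We prove that the adaptive minimax rate of $r$-round protocols is
$$\rho_r(s)=\left(\frac{\ell_1\,\ell_r}{N}\right)^{\frac{s}{2s+2d}},\tag{1}$$
with constants that do not depend on $r$. In terms of sample size, adaptation costs a factor $\ln N$ with one round, $\ln\ln N$ with two, and $\ln\ln\ln N$ with three. The cost becomes constant at $\log^*N=\min\{r:\ell_r=1\}$ rounds.

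Our protocol measures wavelet coefficients with rapidly increasing confidence and discards those that look small. This idea comes from sequential sparse recovery (Haupt et al., 2011; Malloy and Nowak, 2014). Iterated-logarithm tradeoffs are also known for sparse set disjointness (Sağlam and Tardos, 2013) and best-arm identification (Agarwal et al., 2017). Privacy adds an obstacle, which we describe in Section 3: the budget must be respected at every point of the domain, and the surviving wavelets may pile up over one point. In Section 4 we remove this obstacle by cutting holes in the wavelets and restoring their moments. Section 5 turns the resulting screening procedure into an estimator, and Section 6 gives the matching lower bound.

Section 7 treats regression and anisotropic smoothness. Section 8 lists open problems.

## 2 Problem Definition and Preliminaries

**Notation.** Fix $d\ge1$, $0<s_0<s_1$ and $M>0$. Constants $c,C,C_0,C_1,\dots$ depend only on these four numbers, and unnumbered constants may change from line to line. We assume that $\epsilon\in(0,1]$ and that $N=n\epsilon^2$ exceeds such a constant. We write $L=\ln N$ and $J=\lceil\log_2N\rceil\le2L$.

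**Protocols.** In each round $t=1,\dots,r$, every user $i$ independently draws a message, possibly empty. Its law depends on her sample $X_i$, on the messages of earlier rounds and on public randomness. Let $K_{i,t}(x)$ be the product of the conditional densities of her first $t$ messages when $X_i=x$. The protocol is $\epsilon$-LDP if, for every transcript,
$$K_{i,t}(x)\le e^{\epsilon}K_{i,t}(x')\qquad\text{for all }i,t,x,x'.$$
The estimate $\hat f$ is a function of the transcript.

**Smoothness.** The class $\mathcal F_s$ consists of the densities on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Throughout, $s\in[s_0,s_1]$. A cube of *level* $j$ is a dyadic cube of side $2^{-j}$, and "polynomial" means a polynomial of degree at most $\lceil s_1\rceil$.

By Taylor's theorem, $f\in\mathcal F_s$ is within $C2^{-js}$ of a polynomial on each cube of level $j$. Taking $j=0$ and using $\int|f|=1$ gives $\|f\|_\infty\le C_0$.

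**Wavelets.** We use the piecewise polynomial wavelets of Alpert (1993). For a cube $Q$ of level $j$, consider the functions supported on $Q$ that are polynomial on each child of $Q$ and orthogonal to all polynomials. They form a space of constant dimension $\nu$. Choose an orthogonal basis $\{\varphi_\lambda\}$ of it with $\int\varphi_\lambda^2=2^{-jd}$, so that $|\varphi_\lambda|\le C$. We write $Q_\lambda=Q$ and let $\Lambda_j$ be the set of indices of level $j$. We add an orthonormal basis of the polynomials to $\Lambda_0$.

With $\theta_\lambda=\int\varphi_\lambda f$, we have the uniformly convergent expansion $f=\sum_j2^{jd}\sum_{\lambda\in\Lambda_j}\theta_\lambda\varphi_\lambda$. For any coefficients $a_\lambda$,
$$\Big\|\sum_j2^{jd}\sum_{\lambda\in\Lambda_j}a_\lambda\varphi_\lambda\Big\|_\infty\le C\sum_j2^{jd}\max_{\lambda\in\Lambda_j}|a_\lambda|.\tag{2}$$
We measure the part of $f$ finer than level $j$ by
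$$T_j=\sum_{i>j}2^{id}\max_{\lambda\in\Lambda_i}|\theta_\lambda|.$$

**Private measurements.** All our messages come from a Gaussian version of the half-space mechanism of Duchi et al. (2018). Its noise in each coordinate does not grow with the number of coordinates.

**Lemma 1.** *Let $v$ map $[0,1]^d$ into a Euclidean unit ball of any finite dimension. One $\epsilon$-LDP round with $n'$ users gives an estimate $\hat v$ such that, for each coordinate $k$ and all $y>0$,*
$$\mathbb P\big(|\hat v_k-\mathbb Ev_k(X)|>y\big)\le2\exp(-cn'\epsilon^2y^2).$$

*Proof.* Let $a=\tanh(\epsilon/2)\ge\epsilon/3$. A user holding $x$ releases $Z$ with density $1+a\|v(x)\|\operatorname{sign}\langle z,v(x)\rangle$ relative to the standard Gaussian law. Likelihood ratios are at most $(1+a)/(1-a)=e^\epsilon$, and $\mathbb E[Z\mid x]=a\sqrt{2/\pi}\,v(x)$.

The perturbation of the density is odd, so $|Z_k|$ is distributed as the absolute value of a standard Gaussian. Average the messages, divide by $a\sqrt{2/\pi}$, and apply Hoeffding's inequality for sub-Gaussian variables. ∎

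To *measure* a family of functions with accuracy $\delta$ and confidence $u\ge1$ is to estimate their means so that each estimate separately errs by more than $\delta$ with probability at most $e^{-u}$. Suppose that the functions are bounded by $C$ and that at most $\nu k$ of them are nonzero at any point. After dividing them by $C\sqrt{\nu k}$, Lemma 1 shows that
$$\big\lceil Cku/(\epsilon^2\delta^2)\big\rceil\tag{3}$$
fresh users suffice.

## 3 Why the Natural Approaches Fail

This section is informal and is not used in the proofs.

Suppose that we can resolve coefficients of size $\Delta$. The coefficients of $f\in\mathcal F_s$ are $O(2^{-j(s+d)})$, so the last level worth estimating is the *critical* level, where this bound equals $\Delta$. The resulting error is $\Delta^{s/(s+d)}$. Free adaptation therefore means $\Delta^2\asymp L/N$.

The first idea is to measure all coefficients and threshold them. There are about $L$ levels, and a union bound over the coefficients requires confidence about $L$. By (3), this gives $\Delta^2\asymp L^2/N$. Testing one level per round at the same confidence costs just as much.

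Another idea is to choose the resolution by estimating the energy $\sum_{\Lambda_j}\theta_\lambda^2$ of each level. However, a single coefficient can determine the sup-norm error. A strictly smoother function can have far more energy at that level, spread over many coefficients.

A more promising idea is elimination. We measure everything with low confidence, keep what looks large, and measure the survivors again with much higher confidence. If the cost were proportional to the fraction of survivors, the confidence could grow exponentially in each round. But (3) charges for the *largest* number of survivors over a single point.

Two effects make this number large. Near a singularity of $f$, true coefficients survive at many coarse levels, so giving priority to coarse levels starves the critical one. Also, a critical cube contains polynomially many fine cubes, and false survivors pile up over some of them by chance. Giving priority to fine levels then starves the critical level too.

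The second effect occupies only a small part of the critical cube. We therefore give priority to fine levels *point by point*, and measure each wavelet only on the uncongested part of its support.

## 4 Screening with Holes

We first show that a wavelet can be made to avoid any small set.

**Lemma 2.** *There are constants $p_0,C_1,C_2>0$ with the following property. Let $\lambda\in\Lambda_j$ with $j\ge1$, and let $H\subset Q_\lambda$ have volume at most $p|Q_\lambda|$, where $p\le p_0$. There is a function $\chi_{\lambda,H}$, bounded by $C$ and vanishing outside $Q_\lambda\setminus H$, such that for all $s$ and $f\in\mathcal F_s$,*
$$\Big|\int\chi_{\lambda,H}f\Big|\le C_12^{-j(s+d)},\qquad\Big|\int\chi_{\lambda,H}f-\theta_\lambda\Big|\le C_2\,p\,2^{-jd}T_j.$$
*Moreover, $\chi_{\lambda,\emptyset}=\varphi_\lambda$.*

*Proof.* Write $Q=Q_\lambda$. Let the vector $e(x)$ list a basis of the functions that are polynomial on each child of $Q$, orthonormal for the uniform law on $Q$. By scaling, $\|e(x)\|\le C$. We have $\varphi_\lambda=a^\top e$ for a unit vector $a$.

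The matrix $G=|Q|^{-1}\int_{Q\setminus H}ee^\top$ satisfies $\|G-I\|\le Cp\le1/2$. Set
$$\chi=(G^{-1}a)^\top e\;\mathbf 1_{Q\setminus H}.$$
Then $|\chi|\le C$, $\int\chi e=\int\varphi_\lambda e$, and $\int|\chi-\varphi_\lambda|\le Cp|Q|$.

In particular, $\chi$ is orthogonal to polynomials, and Taylor's theorem gives the first bound. Also, $\chi-\varphi_\lambda$ is orthogonal to the part of $f$ of levels at most $j$. The rest of $f$ is bounded by $CT_j$, by (2). This gives the second bound. ∎

The first bound is what keeps screening sound. Whatever holes are cut, the statistics beyond the critical level have small means.

Set $\alpha=d+3$ and $\beta=d+7$. Let $B_0\ge1$ be a sufficiently large constant, and in particular $e^{-\alpha B_0}\le p_0$.

---

**Algorithm 1: Screen**

**Require:** $b\ge B_0$, accuracy $\delta$, and a mode. The *sampled* mode is used only when $b<L$.

*Stage 0.* Set $b_0=b$ and consider all indices of levels $1,\dots,J$.

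- In *measured* mode, measure all the $\varphi_\lambda$ with accuracy $\delta$ and confidence $\beta b$. Keep those whose estimates exceed $2\delta$ in absolute value.
- In *sampled* mode, keep each index independently with probability $e^{-\beta b}$. This takes no round.

*Stage $t=1,2,\dots$, as long as $b_{t-1}<L$:*

1. Set $b_t=\min\{L,e^{b_{t-1}}\}$, $k_t=\lceil b+Je^{-2b_{t-1}}\rceil$ and $p_t=e^{-\alpha b_{t-1}}$.
2. Call a cube *active* if it carries a kept index. Let $H_j$ be the set of points lying in more than $k_t$ active cubes of levels at least $j$.
3. Discard each $\lambda\in\Lambda_j$ with $|H_j\cap Q_\lambda|>p_t|Q_\lambda|$.
4. For the remaining indices, measure $\chi_{\lambda,H_j\cap Q_\lambda}$ with accuracy $\delta$ and confidence $\beta b_t$. Keep those whose estimates exceed $2\delta$ in absolute value.

**Report** the indices kept at the last stage, with their last estimates.

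---

The next theorem, proved in Appendix A, collects the properties that we need.

**Theorem 3.** *Let $f\in\mathcal F_s$, and let $j^\circ\in\{1,\dots,J\}$ satisfy $C_12^{-j^\circ(s+d)}\le\delta$.*

*(a) Algorithm 1 uses at most $CbL/(\epsilon^2\delta^2)+CL$ users. If $b\ge\ell_i$ for some $i\ge1$, it takes at most $i$ rounds in measured mode and at most $i-1$ in sampled mode.*

*(b) With probability at least $1-N^{-2}$, no index of level at least $j^\circ$ is reported, and every reported estimate of level $j$ is within $\delta+C_2L^{-\alpha}2^{-jd}T_j$ of $\theta_\lambda$. The second term is absent if $b\ge L$.*

*(c) Let $\lambda\in\Lambda_j$ with $1\le j<j^\circ$ and $|\theta_\lambda|>4\delta$. Suppose that $b\ge L$, or that*
$$j^\circ-j\le b\quad\text{and}\quad C_2e^{-\alpha b}2^{-jd}T_j\le\delta.\tag{4}$$
*In measured mode, $\lambda$ is reported with probability at least $1-e^{-b}$. In sampled mode, the same holds conditionally on any outcome of the level-$j$ coins that keeps $\lambda$.*

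Thus false reports are excluded with confidence $L$, while the cost is only that of measuring all levels with confidence $b$.

## 5 Adaptive Estimation in $r$ Rounds

It is tempting to screen, find the finest reported level, and then estimate all coefficients up to that level. This uses one round too many.

To save that round, we distinguish two kinds of level. If a level has many large coefficients, a sampled run finds one of them a round early. If it has a huge coefficient, a run with larger $\delta$ and $b$ does the same. Such a level can be estimated in full during the last round. Any other level has so few large coefficients that screening retains all of them, and the last stage of screening already estimates them.

Let $C_3$ be a sufficiently large constant, and set
$$B=B_0\ell_r,\qquad\Delta=\sqrt{C_3BL/N},\qquad\delta_q=q^2\Delta,\qquad A=\beta+2.$$

---

**Algorithm 2: Adaptive estimator**

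1. Start the following runs of Algorithm 1 in parallel, on disjoint sets of users. For $q=1,\dots,\lceil3AL\rceil$:
   - $\mathsf M_q$ is the measured run with parameters $(qB,\delta_q)$;
   - $\mathsf S_q$ is the sampled run with the same parameters, used only if $qB<L$.
2. Call a run *early* if it ends within $r-1$ rounds. Let $\hat\jmath$ be one plus the highest level reported by an early run, or $1$ if there is no such report.
3. In round $r$, apply Lemma 1 to $\lfloor n/2\rfloor$ fresh users and the coordinates $c\,2^{-(\hat\jmath-j)/2}\varphi_\lambda$, for $\lambda\in\Lambda_j$ and $0\le j<\hat\jmath$. Rescale to obtain $\hat\theta_\lambda$ for these indices.
4. For each index of level at least $\hat\jmath$, let $\hat\theta_\lambda$ be its estimate in the run $\mathsf M_q$ with the smallest $q$ that reports it. If there is no such run, set $\hat\theta_\lambda=0$.
5. Output $\sum_j2^{jd}\sum_{\lambda\in\Lambda_j}\hat\theta_\lambda\varphi_\lambda$, clipped to $[0,C_0]$.

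---

The vector in step 3 has norm at most one for a small constant $c$. Each user sends one message through Lemma 1, so the protocol is $\epsilon$-LDP. All holes are unions of dyadic cubes, and the running time is polynomial in $n$ for fixed $d$ and $s_1$.

**Theorem 4.** *For every $r\ge1$, Algorithm 2 uses at most $n$ users and $r$ rounds. Simultaneously for all $s\in[s_0,s_1]$,*
$$\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|_\infty\le C\rho_r(s).$$

The proof is in Appendix B. It also shows that, when $s$ is known, step 3 alone with $\hat\jmath$ set to the critical level attains $(L/N)^{s/(2s+2d)}$ in one round.

## 6 Lower Bound

The dependence on the number of rounds in Theorem 4 cannot be improved.

**Theorem 5.** *Every $r$-round $\epsilon$-LDP protocol satisfies*
$$\sup_{s\in[s_0,s_1]}\ \sup_{f\in\mathcal F_s}\frac{\mathbb E\|\hat f-f\|_\infty}{\rho_r(s)}\ge c.$$
*Moreover, for each fixed $s$, it satisfies $\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|_\infty\ge c\,(L/N)^{s/(2s+2d)}$.*

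The proof, in Appendix C, hides one wavelet bump at a random level and position. By Bessel's inequality, a round provides little information about the average bump. The analyst can concentrate on the true bump only in proportion to its current likelihood ratio. The likelihood ratio can therefore grow by at most one exponentiation per round, and it must reach $N^c$ before the bump can be located.

The two theorems determine how much interaction free adaptation needs.

**Corollary 1.** *With $\log^*N$ rounds, the known-smoothness minimax rate is attained up to a constant for all $s\in[s_0,s_1]$ simultaneously. Any protocol attaining it within a factor $K$ for all these $s$ uses at least $\log^*N-O_K(1)$ rounds.*

*Proof.* The first claim is Theorem 4 with $\ell_r=1$. For the second, Theorem 5 forces $\ell_r\le K'$ for some $K'$ independent of $N$ and $r$. Hence $\log^*N\le r+\log^*K'$. ∎

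## 7 Applications

### 7.1 Locally Private Regression

Suppose that user $i$ holds $(X_i,Y_i)$, where $X_i$ is uniform on $[0,1]^d$ and $|Y_i|\le1$. The whole pair is private. We want to estimate $f(x)=\mathbb E[Y\mid X=x]$, which obeys the Hölder condition of Section 2.

**Corollary 2.** *Theorems 4 and 5 hold for this regression problem.*

*Proof.* For the upper bound, each user applies Lemma 1 to $Yv(X)$. Its mean is $\int vf$, and the analysis uses only the boundedness and smoothness of $f$.

For the lower bound, take $Y\in\{\pm1\}$ and use the bumps $g_\lambda$ of Appendix C as regression functions. The density of $(X,Y)$ relative to the uniform law is $1+yg_\lambda(x)$. These perturbations have mean zero, are orthogonal, and have the same norms as the $g_\lambda$. The same proof therefore applies. ∎

### 7.2 Anisotropic Adaptation Is Never Free

Free adaptation rests on a balance: the number of candidate resolutions has the same order as the confidence needed for uniform estimation. The balance fails if each coordinate has its own smoothness.

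For $\boldsymbol s=(s^{(1)},\dots,s^{(d)})\in[s_0,s_1]^d$, let $\mathcal F_{\boldsymbol s}$ contain the densities that are $s^{(i)}$-Hölder with constant $M$ along every line parallel to axis $i$. Put $1/\bar s=\sum_i1/s^{(i)}$.

When $\boldsymbol s$ is known, apply Lemma 1 to tensor-product polynomials on boxes with sides $2^{-j_i}$. The bias is at most $C\sum_i2^{-j_is^{(i)}}$ and the expected stochastic error is at most $C2^{\sum_ij_i}\sqrt{L/N}$. Balancing them gives $(L/N)^{\bar s/(2\bar s+2)}$.

**Theorem 6.** *Every $r$-round $\epsilon$-LDP protocol has, for some $\boldsymbol s\in[s_0,s_1]^d$ and $f\in\mathcal F_{\boldsymbol s}$,*
$$\mathbb E\|\hat f-f\|_\infty\ge c\left(\frac{L^d\,\ell_r}{N}\right)^{\frac{\bar s}{2\bar s+2}}.$$

So for $d\ge2$, adaptation costs at least a factor of order $(\ln N)^{d-1}$ in sample size, however many rounds are used. The proof is in Appendix D.

## 8 Conclusion and Future Work

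We determined the adaptive sup-norm rate under local privacy for every number of rounds. Each additional round replaces the cost of adaptation by its logarithm.

Several questions remain. First, we have not proved an upper bound matching Theorem 6. Second, our results concern $\epsilon\le1$, and the tradeoff may change for weak privacy or when each user holds many samples. Third, our regression result assumes a uniform design. Finally, it would be interesting to know how the number of rounds affects adaptive confidence sets, for which Khan and Randrianarisoa (2026) leave the role of interaction open.

# Appendices

## A Proof of Theorem 3

Every stage $t\ge1$ except possibly the last has $b_t=e^{b_{t-1}}\ge2b_{t-1}$. Hence there are at most $L+1$ stages, and
$$\sum_{t\ge1}b_t\le3L,\qquad\sum_{t\ge1}e^{-b_{t-1}}\le2e^{-b},\qquad\sum_{t\ge1}e^{-2b_{t-1}}\le2e^{-2b}.\tag{5}$$

**Part (a).** Fix a stage $t\ge1$ and a point $x$. Among the cubes that carry a measured function not vanishing at $x$, take the coarsest, of level $j$ say. Then $x\notin H_j$, so there are at most $k_t$ such cubes.

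By (3), stage $t$ needs at most $Ck_tb_t/(\epsilon^2\delta^2)+1$ users, and
$$k_tb_t\le2b\,b_t+Je^{-b_{t-1}}.$$
Stage 0 needs at most $CJb/(\epsilon^2\delta^2)+1$ users. Summing with (5) gives the bound on the number of users.

If $b\ge\ell_i$, induction gives $b_t\ge\ell_{i-t}$ for every executed stage $t\le i-1$. Since $\ell_1=L$, the last stage has index at most $i-1$. Stage 0 takes a round only in measured mode.

**Part (b).** The last stage is a measurement with confidence at least $\beta L$, and there are at most $CN^d$ indices. Conditionally on the past, all its estimates are within $\delta$ of their means with probability at least $1-CN^{d-\beta}\ge1-N^{-2}$.

By Lemma 2, the means at levels at least $j^\circ$ are at most $\delta$ in absolute value. Those indices are therefore not reported.

If $b\ge L$, the last stage is stage 0 and the means equal $\theta_\lambda$. Otherwise the last stage $t$ has $e^{b_{t-1}}\ge L$, so $p_t\le L^{-\alpha}$. Lemma 2 then bounds the bias as claimed.

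**Part (c).** If $b\ge L$, there is a single measurement, and it fails to keep $\lambda$ with probability at most $e^{-\beta b}$. So assume (4). In sampled mode, all probabilities below are conditional on the level-$j$ coins.

An index of level at least $j^\circ$ is kept at stage $t$ with probability at most $e^{-\beta b_t}$. At a measurement, this holds because its mean is at most $\delta$ in absolute value, whatever the past. At a sampled stage 0, it holds because its coin is independent of the level-$j$ coins.

Fix $t\ge1$ and a point $x$. Let $U(x)$ count the active cubes of levels at least $j^\circ$ that contain $x$ at the start of stage $t$. Then
$$\mathbb EU(x)\le\nu Je^{-\beta b_{t-1}}.$$
Levels $j,\dots,j^\circ-1$ contribute at most $j^\circ-j\le b$ further cubes. Hence $x\in H_j$ implies $U(x)>Je^{-2b_{t-1}}$, and Markov's inequality gives
$$\mathbb P(x\in H_j)\le\nu e^{-(\beta-2)b_{t-1}}.$$
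Integrating over $Q_\lambda$ and applying Markov's inequality again,
$$\mathbb P\big(|H_j\cap Q_\lambda|>p_t|Q_\lambda|\big)\le\nu e^{-(\beta-2-\alpha)b_{t-1}}=\nu e^{-2b_{t-1}}.$$

Whenever $\lambda$ is measured, its mean is within $\delta$ of $\theta_\lambda$, by Lemma 2, (4) and $p_t\le e^{-\alpha b}$. The mean then exceeds $3\delta$ in absolute value, so the measurement discards $\lambda$ with probability at most $e^{-\beta b_t}$.

By (5), the total probability of losing $\lambda$ is at most
$$e^{-\beta b}+(\nu+1)\sum_{t\ge1}e^{-2b_{t-1}}\le(2\nu+3)e^{-2b}\le e^{-b},$$
because $b\ge B_0$ is large. ∎

## B Proof of Theorem 4

**Resources.** Every run has $b\ge\ell_r$. By Theorem 3(a), all runs end within $r$ rounds and all sampled runs are early. Together, the runs use at most
$$\sum_q\frac{CqBL}{\epsilon^2q^4\Delta^2}+CL^2\le\frac{Cn}{C_3}+CL^2\le\frac n2$$
users, since $C_3$ is large and $n\ge N$.

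**The critical level.** Fix $s$ and $f\in\mathcal F_s$. Let $j^\circ$ be the smallest integer with $C_12^{-j^\circ(s+d)}\le\Delta$. For large $N$ we have $N^{-1/2}\le\Delta\le N^{-1/3}$, so $1\le j^\circ\le J$. Put $\rho=\Delta2^{j^\circ d}$. Minimality of $j^\circ$ and Lemma 2 give
$$\rho\le C\Delta^{s/(s+d)}\le C\rho_r(s),\qquad T_{j^\circ-1}\le\sum_{j\ge j^\circ}C_12^{-js}\le C\rho.\tag{6}$$

Let $\mathcal G$ be the event that the conclusion of Theorem 3(b) holds for every run, and that step 3 satisfies
$$|\hat\theta_\lambda-\theta_\lambda|\le C2^{(\hat\jmath-j)/2}\Delta\qquad(\lambda\in\Lambda_j,\ j<\hat\jmath).\tag{7}$$
By Theorem 3(b), Lemma 1 and a union bound, $\mathbb P(\mathcal G^c)\le1/N$. On $\mathcal G$ we have $\hat\jmath\le j^\circ$, and $\hat\theta_\lambda=0$ at all levels at least $j^\circ$.

We will prove that, for every integer $1\le u\le L$,
$$\mathbb P\big(\|\hat f-f\|_\infty>Cu^2\rho\big)\le4e^{-u}.\tag{8}$$
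The error never exceeds $C_0$. Summing (8) over $u$ therefore bounds the expected error by $C\rho+C/N\le C\rho$, which proves the theorem. We first treat $r\ge2$.

**Heavy indices and loud levels.** For $1\le j<j^\circ$, define
$$q_j=u+j^\circ-j\le3L,\qquad\mu_j=\min\{L,e^{q_jB}\}.$$
Call $\lambda\in\Lambda_j$ *heavy* if $|\theta_\lambda|>4\delta_{Aq_j}$. Call level $j$ *loud* if at least one of the following holds:

- (i) it has at least $e^{(\beta+1)q_jB}$ heavy indices;
- (ii) it has an index with $|\theta_\lambda|>4\delta_{\lceil\mu_j\rceil}$.

Let $j^\dagger$ be the highest loud level, or $0$ if none is loud. These notions depend on $f$ and $u$ but are not random.

Consider a level $j$ with $\max\{1,j^\dagger\}\le j<j^\circ$. No level $i$ with $j<i<j^\circ$ satisfies (ii), and $\mu_i\le\mu_j$ for such $i$. Together with (6), this gives
$$T_j\le16\mu_j^2\Delta\sum_{i<j^\circ}2^{id}+C\rho\le C\mu_j^2\rho.\tag{9}$$
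The constant here does not depend on $B_0$.

If $b\ge q_jB$, then $j^\circ-j\le b$ and $\mu_j\le e^b$. Hence
$$C_2e^{-\alpha b}2^{-jd}T_j\le Ce^{-\alpha b}e^{2b}e^{db}\Delta=Ce^{-b}\Delta\le\Delta$$
for large $B_0$, so (4) holds. Thus, at such a level $j$, Theorem 3(c) applies to every run with $b\ge\min\{L,q_jB\}$.

**The highest loud level is found early.** Suppose that $j=j^\dagger\ge1$.

In case (ii), consider $\mathsf M_{\lceil\mu_j\rceil}$. Its parameter satisfies $b\ge\mu_j\ge\min\{L,e^{\ell_r}\}\ge\ell_{r-1}$, so the run is early. Also $b\ge\min\{L,q_jB\}\ge u$. It reports the index in (ii) with probability at least $1-e^{-u}$.

In case (i), put $b=q_jB$. There are fewer than $N^{\beta+1}$ indices of levels at most $J$, so $b<L$ and $\mathsf S_{q_j}$ is run. Its coins miss all heavy indices of level $j$ with probability at most $\exp(-e^b)\le e^{-u}$. Otherwise, condition on the level-$j$ coins and apply Theorem 3(c) to the first heavy index that they keep.

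In both cases, $\hat\jmath>j^\dagger$ with probability at least $1-2e^{-u}$. This is automatic if $j^\dagger=0$.

**All heavy indices above it are reported.** A level $j$ with $j^\dagger<j<j^\circ$ has fewer than $e^{(\beta+1)q_jB}$ heavy indices. The run $\mathsf M_{Aq_j}$ misses each of them with probability at most $e^{-(\beta+2)q_jB}$. The probability that some heavy index at these levels is missed by its run is therefore at most
$$\sum_{j<j^\circ}e^{-q_jB}\le\sum_{h\ge1}e^{-(u+h)}\le e^{-u}.$$

**Adding the errors.** Since $1/N\le e^{-u}$, with probability at least $1-4e^{-u}$ the event $\mathcal G$ holds, $\hat\jmath>j^\dagger$, and all these heavy indices are reported by their runs. We work on this event.

By (7), the levels below $\hat\jmath$ contribute at most
$$C\sum_{j<\hat\jmath}2^{jd}2^{(\hat\jmath-j)/2}\Delta\le C2^{\hat\jmath d}\Delta\le C\rho$$
to the bound (2) on the error. By (6), the levels at least $j^\circ$ contribute at most $C\rho$.

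Now let $\hat\jmath\le j<j^\circ$ and $\lambda\in\Lambda_j$. An estimate reported by $\mathsf M_q$ errs by at most $\delta_q+\eta_j$, where, by (9) and $\alpha\ge3$,
$$\eta_j=C_2L^{-\alpha}2^{-jd}T_j\le C2^{-jd}\rho/L.$$
There are three cases.

- If $\lambda$ is heavy, the run used in step 4 has $q\le Aq_j$. The error is at most $\delta_{Aq_j}+\eta_j$.
- If $\lambda$ is not heavy and no measured run reports it, the error is $|\theta_\lambda|\le4\delta_{Aq_j}$.
- If $\lambda$ is not heavy and step 4 uses $\mathsf M_q$, then $2\delta_q<|\hat\theta_\lambda|\le|\theta_\lambda|+\delta_q+\eta_j$. So $\delta_q\le|\theta_\lambda|+\eta_j$, and the error is at most $4\delta_{Aq_j}+2\eta_j$.

These levels therefore contribute at most
$$C\sum_{\hat\jmath\le j<j^\circ}2^{jd}(\delta_{Aq_j}+\eta_j)\le C\rho\sum_{h\ge1}2^{-hd}(u+h)^2+\frac{CJ\rho}{L}\le Cu^2\rho.$$
Clipping cannot increase the error, so (8) follows.

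**One round.** If $r=1$, every run has $b\ge L$. Theorem 3(c) then needs no bound on $T_j$, and we may take $\eta_j=0$. Condition (i) is impossible. The last two steps, with $j^\dagger=0$, give (8) without using (9). ∎

## C Proof of Theorem 5

**The bumps.** There is a function $\psi\in C^{\lceil s_1\rceil+1}(\mathbb R)$, with mean zero and support in $[0,\omega]$ for an integer $\omega$, such that the functions $2^{j/2}\psi(2^jx-k)$, $j,k\in\mathbb Z$, are orthonormal (Daubechies, 1992).

Let $\Delta^2=\kappa L\ell_r/N$, where $\kappa>0$ is a small constant chosen below. For large $N$, we have $N^{-1/2}\le\Delta\le N^{-1/3}$. In this appendix, $\lambda=(j,k)$ with $k\in\{0,\dots,\lfloor2^j/\omega\rfloor-1\}^d$, and
$$g_\lambda(x)=\Delta2^{jd}\prod_{i=1}^d\psi(2^jx_i-\omega k_i),\qquad f_\lambda=1+g_\lambda.$$
The $g_\lambda$ are orthogonal and have mean zero. Within one level, their supports have disjoint interiors. Also,
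$$\|g_\lambda\|_1\le C\Delta,\qquad\|g_\lambda\|_2^2=\Delta^22^{jd},\qquad\|g_\lambda\|_\infty\asymp\Delta2^{jd}.$$

The $s$-Hölder constant of $g_\lambda$ is at most $C_4\Delta2^{j(s+d)}$. Define $s(j)$ by $C_4\Delta2^{j(s(j)+d)}=M$, and let $\mathcal J=\{j:s(j)\in[s_0,s_1]\}$. Then $|\mathcal J|\ge cL$, and each level in $\mathcal J$ has at least $N^{2\gamma}$ bumps, for constants $c>0$ and $\gamma\in(0,1/8]$ independent of $\kappa$.

For $j\in\mathcal J$ we have $\|g_\lambda\|_\infty\asymp\Delta^{s(j)/(s(j)+d)}$. For large $N$, it follows that $f_\lambda\in\mathcal F_{s(j)}$ and
$$\|g_\lambda\|_\infty\ge c\sqrt\kappa\,\rho_r(s(j)).\tag{10}$$

Let $\pi$ pick a uniform level in $\mathcal J$ and then a uniform position, so that $\pi(\lambda)\le C2^{-jd}/L$. Bessel's inequality gives, for every $w\in L_2$,
$$\sum_\lambda\pi(\lambda)\Big(\int g_\lambda w\Big)^2\le\frac{C\Delta^2}{L}\|w\|_2^2.\tag{11}$$

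**Reduction to locating the bump.** Condition on the public randomness. Let $P_\lambda$ and $P_0$ be the laws of the transcript under $f_\lambda$ and under the uniform density. Let $\mathbb P$ be the joint law of $\lambda\sim\pi$ and a transcript drawn from $P_\lambda$. Let $\mathbb P_0=\pi\otimes P_0$. Define
$$\mathcal S=\big\{\|\hat f-f_\lambda\|_\infty<\|g_\lambda\|_\infty/2\big\}.$$
For a given transcript, at most one bump per level satisfies this inequality. Hence
$$\mathbb P_0(\mathcal S)\le N^{-2\gamma}.\tag{12}$$
By (10), it suffices to show that $\mathbb P(\mathcal S)\le1/2$.

**Likelihood ratios.** Under a density $f$, the first $t$ rounds have density $\prod_i\int K_{i,t}f$. Put $w_{i,t}=K_{i,t}/\int K_{i,t}$. Privacy gives $|w_{i,t}-1|\le2\epsilon$. The likelihood ratio of $P_\lambda$ to $P_0$ after $t$ rounds is
$$W_t=\prod_{i=1}^n(1+a_{i,t}),\qquad a_{i,t}=\int g_\lambda\,(w_{i,t}-1),\qquad|a_{i,t}|\le C\epsilon\Delta\le\tfrac12.$$

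Let $P^{(i)}_\lambda$ be the law of the transcript when $X_i$ is uniform and the other samples follow $f_\lambda$. Then $1+a_{i,r}$ is the likelihood ratio of $P_\lambda$ to $P_\lambda^{(i)}$. It is also the likelihood ratio, relative to $P_0$, of the law in which only $X_i$ follows $f_\lambda$. Hence $a_{i,r}$ has mean zero under both $P_\lambda^{(i)}$ and $P_0$.

We will also use the standard inequality
$$\mathbb E_P\Big(\ln\frac{dP}{dP'}\Big)_+\le\mathrm{KL}(P\|P')+1,\tag{13}$$
which follows from $x\ln(1/x)\le1$.

**Case 1: $\ell_r<16/\gamma^2$.** We have $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. By (11),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\sum_i\mathbb E_{\mathbb P_0}a_{i,r}^2\le\frac{CN\Delta^2}{L}=C\kappa\ell_r.$$
For small $\kappa$, Pinsker's inequality and (12) give $\mathbb P(\mathcal S)\le1/2$.

**Case 2: $\ell_r\ge16/\gamma^2$.** Given the first $t-1$ rounds, the messages of round $t$ are independent under both $P_\lambda$ and $P_0$. The message of user $i$ has likelihood ratio $(1+a_{i,t})/(1+a_{i,t-1})$.

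Let $D_t(\lambda)$ be the conditional Kullback–Leibler divergence of round $t$ under $P_\lambda$ relative to $P_0$. Bounding each user's divergence by the $\chi^2$ divergence gives
$$D_t(\lambda)\le4\sum_i\mathbb E_{P_0}\big[(a_{i,t}-a_{i,t-1})^2\mid\text{past}\big].$$
By (11), for every past,
$$\sum_\lambda\pi(\lambda)D_t(\lambda)\le C_5\kappa\ell_r.\tag{14}$$

Put $I=C_5\kappa\ell_r+1$, and define
$$y_0=0,\qquad y_1=8I,\qquad y_t=e^{4y_{t-1}}\quad(t\ge2).$$
These numbers satisfy
$$y_t-y_{t-1}\ge2^{t+2}Ie^{y_{t-1}}.\tag{15}$$
For $t=1$ this is an equality. For $t\ge2$, we have $y_{t-1}\ge\max\{I,t+2\}$, so the right side is at most $e^{3y_{t-1}}\le e^{4y_{t-1}}-y_{t-1}$.

On the first $t-1$ rounds, $d\mathbb P/d\mathbb P_0=W_{t-1}$. Applying (13) conditionally, then changing measure and using (14), we get
$$\mathbb E_{\mathbb P}\Big[\mathbf 1\{\ln W_{t-1}\le y_{t-1}\}\Big(\ln\frac{W_t}{W_{t-1}}\Big)_+\Big]\le e^{y_{t-1}}\,\mathbb E_{\mathbb P_0}D_t(\lambda)+1\le Ie^{y_{t-1}}.$$
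By Markov's inequality and (15), round $t$ is the first with $\ln W_t>y_t$ with probability at most $2^{-t-2}$. Therefore $\mathbb P(\ln W_r>y_r)\le1/4$.

Choose $\kappa\le\gamma/(16C_5)$. Then $y_1\le\gamma\ell_r/2+8\le\gamma\ell_r$. Since $\ell_r>1$, we have $\ell_i=\ln\ell_{i-1}$ for all $i\le r$. If $t<r$ and $y_t\le\gamma\ell_{r-t+1}$, then
$$y_{t+1}\le e^{\ell_{r-t+1}/2}=\sqrt{\ell_{r-t}}\le\gamma\ell_{r-t}.$$
By induction, $y_r\le\gamma\ln N$. With (12), we conclude that
$$\mathbb P(\mathcal S)\le\mathbb P(W_r>N^\gamma)+N^\gamma\,\mathbb P_0(\mathcal S)\le\tfrac14+N^{-\gamma}\le\tfrac12.\tag{16}$$

**Known smoothness.** Now take $\Delta^2=\kappa L/N$. Let $\pi$ be uniform on the highest level $j$ with $C_4\Delta2^{j(s+d)}\le M$. Its bumps have height of order $\Delta^{s/(s+d)}$, and (12) still holds after decreasing $\gamma$ if necessary. Since $a_{i,r}$ has mean zero under $P^{(i)}_\lambda$,
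$$\mathrm{KL}(P_\lambda\|P_0)\le\sum_i\mathbb E_{P_\lambda}a_{i,r}=\sum_i\mathbb E_{P_\lambda^{(i)}}a_{i,r}^2\le CN\Delta^2=C\kappa L.$$
For small $\kappa$, (13) and Markov's inequality give $\mathbb P(W_r>N^\gamma)\le1/4$. We conclude as in (16). ∎

## D Proof of Theorem 6

Take $\Delta^2=\kappa L^d\ell_r/N$. A level is now a vector $\boldsymbol j=(j_1,\dots,j_d)$, with $|\boldsymbol j|=\sum_ij_i$, and the bumps are
$$g_\lambda(x)=\Delta2^{|\boldsymbol j|}\prod_{i=1}^d\psi(2^{j_i}x_i-\omega k_i).$$
They are again orthogonal, with the norms of Appendix C after replacing $jd$ by $|\boldsymbol j|$.

Define $s^{(i)}$ by $C_4\Delta2^{|\boldsymbol j|+j_is^{(i)}}=M$. With $z_i=j_i/\log_2(M/(C_4\Delta))$, this reads
$$s^{(i)}=\frac{1-\sum_kz_k}{z_i}.$$
The set of $z$ for which all $s^{(i)}$ lie in $[s_0,s_1]$ is fixed, has nonempty interior, and has coordinates bounded away from zero. So there are at least $cL^d$ admissible levels, each with at least $N^{2\gamma}$ bumps for some $\gamma\in(0,1/8]$. Moreover, $1-\sum_kz_k=\bar s/(\bar s+1)$, which gives $\|g_\lambda\|_\infty\asymp\Delta^{\bar s/(\bar s+1)}$.

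Inequality (11) now holds with $L^d$ in place of $L$. By the choice of $\Delta$, the divergence bounds in Case 1 and in (14) are again $C\kappa\ell_r$. Both cases of Appendix C therefore give $\mathbb P(\mathcal S)\le1/2$, which proves the theorem. ∎
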